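# The price of stability by design in networks of neural closed-loop maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed neural controllers can be made stable by design by interconnecting sub-operators whose incremental $\mathcal L_2$ gains satisfy a network-level Linear Matrix Inequality (LMI). This paper determines the cost of that restriction when information crosses one edge per sample and the sub-operators and their interconnection can be chosen freely. On any connected graph, every distributed closed-loop map with incremental gain $\gamma$ at decay rate $\rho\in(0,1]$ is reproduced exactly by a network with certified gain $\gamma\max_j(\sum_i\rho^{2\operatorname{dist}(i,j)})^{1/2}$. When local signal dimensions are unrestricted, no smaller factor suffices, even approximately. A Gershgorin test attains this factor, so solving the full LMI does not improve the worst case.

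For bounded local dimensions, we find a sharp threshold on graphs of maximum degree $d\ge3$. If $\rho^2(d-1)<1$, every uniformly contracting distributed map has an exact realization whose certified gain and local dimensions are independent of the number $N$ of agents. If $\rho^2(d-1)>1$, some such maps of gain one require a certified gain that grows as a power of $N$.

## I. Introduction

For a pre-stabilized nonlinear plant, internal model control turns the search over stabilizing policies into a search over stable closed-loop maps [3]. Recurrent Equilibrium Networks (RENs) [4] parametrize such maps with a prescribed incremental gain, so that training needs no constraints. The prescribed gain matters because it determines how much model mismatch the design is certified to tolerate [3, Thm. 3].

Saccani, Massai, Furieri and Ferrari-Trecate [1] brought this approach to Optimal Distributed Control (ODC). They place one REN at each agent, certify the interconnection by a dissipativity LMI [5], and enforce the LMI through Gershgorin's theorem. They observe that this excludes some stable operators and ask for less conservative methods [1, Rem. 6]. A recent follow-up [2] gives a parametrization that can reduce the conservatism by using network-wide information. Neither work determines how much the architecture loses.

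For a *given* interconnection, the conservatism of compositional certificates has been related to separable storage functions [6], [7] and to the information that subsystems report [8]. Finite-step arguments can remove it from small-gain stability tests [9]. A control designer, however, may change the states, the messages and the interconnection, as long as the closed-loop map stays the same. A lower bound must therefore cover all realizations. Universality theorems for RENs [10] and Lipschitz networks [11], [12] concern a single centralized model and do not settle this question.

#### Contributions

We give two results, both for incremental gains and one exchange per sample.

First, we compute the worst-case ratio between certified and true gain exactly, on every connected graph, with unrestricted local dimensions. Without a decay requirement, the ratio is $\sqrt N$ whatever the topology. The lower bound allows arbitrary nonlinear sub-operators, arbitrary message sizes and the full LMI. It takes the form of a cost gap in an ODC problem.

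Second, for bounded local dimensions and maximum degree $d$, we show that size-independent certification has the threshold $\rho^2(d-1)=1$. The critical case is left open.

The first lower bound uses Enflo's cube inequality [13]. The second uses Ramanujan signings [14] and the known idea that graphs of large girth defeat local relaxations [15]. In both, we apply the LMI separately to each Fourier coefficient of the controller's signals, which lets us treat a certificate that is itself global.

## Notation

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$. The ball of radius $k$ around $i$ is $B_k(i)$, and $\mathcal N_i=B_1(i)$. Signals vanish at negative times, $|\cdot|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\Delta$ denotes the difference between two trajectories. For $\rho\in(0,1]$, set
$$\|\mathbf v\|_{\rho,T}^2=\sum_{t=0}^T\rho^{-2t}|v_t|^2 .$$
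A causal operator $\mathbf w\mapsto\mathbf u$ has *$\rho$-gain at most $\gamma$* if $\|\Delta\mathbf u\|_{\rho,T}\le\gamma\|\Delta\mathbf w\|_{\rho,T}$ for all $T$ and all pairs of inputs. This holds, for example, if an incremental storage function satisfies $V_{t+1}\le\rho^2(V_t+\gamma^2|\Delta w_t|^2-|\Delta u_t|^2)$.

The $1$-gain is the usual incremental $\mathcal L_2$ gain. It is at most the $\rho$-gain, because
$$\|\mathbf v\|_{1,T}^2=\rho^{2T}\|\mathbf v\|_{\rho,T}^2+\sum_{\tau<T}(\rho^{2\tau}-\rho^{2\tau+2})\|\mathbf v\|_{\rho,\tau}^2. \tag{1}$$

## II. Preliminaries

### A. Distributed nonlinear systems

The plant is
$$x^{[i]}_t=f^{[i]}\big(x^{[\mathcal N_i]}_{t-1},u^{[i]}_{t-1}\big)+w^{[i]}_t\quad(t\ge1),\qquad x_0=w_0 .$$

**Assumption 1.** The map $(\mathbf w,\mathbf u)\mapsto\mathbf x$ is $\mathcal L_2$ stable. Agent $i$ knows $f^{[i]}$ and measures $x^{[i]}_t$. Information crosses at most one edge per sample.

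Each agent can then reconstruct its own disturbance. The stabilizing policies are those of the form $\mathbf u=\mathcal R(\mathbf w)$ with $\mathcal R$ an $\mathcal L_2$-stable operator [3, Thm. 1]. By induction on $t$, the communication constraint forces the cone structure familiar from [16]:
$$u^{[i]}_t\ \text{ depends only on }\ \{w^{[j]}_s:\ s\le t-\operatorname{dist}(i,j)\}. \tag{2}$$
We call such operators *distributed*. Let $\mathcal D(\rho,\gamma)$ be the class of distributed operators with $\mathcal R(\mathbf 0)=\mathbf 0$ and $\rho$-gain at most $\gamma$. Their local inputs and outputs may have any finite dimension.

### B. Certified networks

The architecture of [1] interconnects causal sub-operators $\mathcal R^{[i]}$, with $\mathcal R^{[i]}(\mathbf 0)=\mathbf 0$, through
$$\mathbf z^{[i]}=\mathcal R^{[i]}(\mathbf v^{[i]}),\qquad v_t=M_{vz}z_{t-1}+M_{vw}w_t,\qquad u_t=M_{uz}z_t. \tag{3}$$
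Here $M_{vw}$ and $M_{uz}$ are block diagonal, and block $(i,j)$ of $M_{vz}$ vanishes unless $j\in\mathcal N_i$. We have added a delay on $z$ to express Assumption 1. Strictly causal sub-operators, as considered in [2], give (3) followed by a unit delay.

**Definition 1.** The network (3) has *certified gain* $\gamma_R$ if each $\mathcal R^{[i]}$ has incremental gain at most $\gamma^{[i]}$ and there are $\alpha^{[i]}\ge0$ such that
$$\sum_i\alpha^{[i]}(\gamma^{[i]})^2|v^{[i]}|^2+|u|^2\ \le\ \sum_i\alpha^{[i]}|z^{[i]}|^2+\gamma_R^2|w|^2 \tag{4}$$
for all vectors $z,w$, where $v=M_{vz}z+M_{vw}w$ and $u=M_{uz}z$.

Inequality (4) is the LMI of [1, Prop. 1]. Summing it at $(\Delta z_{t-1},\Delta w_t)$ for $0\le t\le T$ and at $(\Delta z_T,0)$ shows that (3) has incremental gain at most $\gamma_R$. The definition covers RENs, whose gain bounds are incremental [4], as well as time-varying sub-operators with unlimited memory.

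Suppose, as in [1], that $M_{uz}^\top M_{uz}=\operatorname{diag}(h)$ and that $M_{vw}$ copies the coordinates of $w$ into distinct coordinates of $v$. Put $\iota_p=1$ if $v_p$ receives such a copy, and $\iota_p=0$ otherwise. With $M_{vz}=(m_{pl})$, the *Gershgorin conditions* are
$$h_l+\sum_p|m_{pl}|\le\alpha^{[i]},\qquad \alpha^{[i]}(\gamma^{[i]})^2\Big(\sum_l|m_{pl}|+\frac{\iota_p}{\gamma_R^2}\Big)\le1. \tag{5}$$
The first is required for each coordinate $l$ of $z^{[i]}$, and the second for each coordinate $p$ of $v^{[i]}$. By Cauchy–Schwarz, the second gives
$$\alpha^{[i]}(\gamma^{[i]})^2v_p^2\le\sum_l|m_{pl}|z_l^2+\gamma_R^2(M_{vw}w)_p^2. \tag{6}$$
Summing over $p$ and using the first yields (4). The free parametrization of [1, Thm. 1] produces particular solutions of (5).

Our constructions use *wired networks*, defined by three properties:

- Every sub-operator has incremental gain at most one.
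- Each coordinate of $v_t$ is a copy of one coordinate of $z_{t-1}$ or $w_t$, and each coordinate of $u_t$ is $\gamma_R$ times one coordinate of $z_t$.
- No coordinate of $z$ or $w$ is used twice.

After $z$ is rescaled by $\gamma_R^2$, a wired network satisfies (5) with $\gamma^{[i]}=\gamma_R^2$ and $\alpha^{[i]}=\gamma_R^{-2}$. It can carry a signal from $j$ to $i$ with any delay $\tau\ge\operatorname{dist}(i,j)$: each intermediate agent copies dedicated coordinates from its input to its output, and the signal waits by being sent from an agent to itself. We call this a *channel*. A channel with zero delay is internal to the sub-operator.

### C. Problem formulation

An ODC problem asks for a stable distributed $\mathcal R$ that minimizes $J=\mathbb E[\ell(\mathbf x_T,\mathbf u_T)]$, for a given differentiable loss $\ell\ge0$ on a finite horizon. We address two questions.

**Q-1** How large must $\gamma_R$ be for certified networks to perform as well as $\mathcal D(\rho,\gamma)$ in every ODC problem on $\mathcal G$?

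**Q-2** When can $\gamma_R$ and the local dimensions be chosen independently of $N$?

For the lower bounds we use *test problems*. These are ODC problems with plant $\mathbf x=\mathbf w$, a polynomial loss and bounded disturbances of finite duration, normalized so that $\mathbf u=\mathbf 0$ has cost one.

## III. Main results: The price of certification

### A. An exact formula

Define
$$\mathcal P(\mathcal G,\rho)=\max_{j\in\mathcal V}\Big(\sum_{i\in\mathcal V}\rho^{2\operatorname{dist}(i,j)}\Big)^{1/2}. \tag{7}$$

**Proposition 1.** Let $\rho\in(0,1]$ and $\gamma>0$. Every $\mathcal R\in\mathcal D(\rho,\gamma)$ is realized exactly by a wired network with $\gamma_R=\gamma\,\mathcal P(\mathcal G,\rho)$.

*Proof.* Write $d_{ij}=\operatorname{dist}(i,j)$ and $\mathcal P=\mathcal P(\mathcal G,\rho)$. Agent $j$ sends $\rho^{d_{ij}}w^{[j]}_t/\mathcal P$ to each $i$ through a channel with delay $d_{ij}$. By (7), the linear map that creates these copies has norm at most one.

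Given arbitrary received signals $\mathbf p=(\mathbf p^{j})_{j\in\mathcal V}$, agent $i$ sets
$$\tilde w^{[j]}_s=\mathcal P\rho^{-d_{ij}}p^{j}_{s+d_{ij}}\qquad(s\ge0)$$
and outputs $\mathcal S^{[i]}(\mathbf p)=\mathcal R(\tilde{\mathbf w})^{[i]}/\gamma_R$. This operator is causal by (2).

Its output up to time $T$ is unchanged if we set $\tilde w^{[j]}_s=0$ for $s>T-d_{ij}$. After this truncation, $\|\Delta\tilde{\mathbf w}\|_{\rho,T}\le\mathcal P\|\Delta\mathbf p\|_{\rho,T}$. Hence $\mathcal S^{[i]}$ has $\rho$-gain at most one, and by (1) its incremental gain is at most one.

The sub-operator of agent $i$ first creates the copies of $w^{[i]}$. It then applies $\mathcal S^{[i]}$ to the channels ending at $i$ and the identity to all other channels. Both stages have gain at most one. In the interconnection $\tilde{\mathbf w}=\mathbf w$, so multiplying the outputs by $\gamma_R$ gives $\mathcal R(\mathbf w)$. ∎

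This construction uses the gain bound of $\mathcal R$ separately at every agent, which appears wasteful. Our first theorem shows that it is optimal and answers Q-1.

**Theorem 1.** Let $\mathcal G$ be any connected graph, $\rho\in(0,1]$, $\gamma>0$ and $\Lambda>1$. There is a test problem on $\mathcal G$, with local disturbance dimensions exponential in $N$, such that:

1. a time-invariant, finite-memory operator in $\mathcal D(\rho,\gamma)$ has cost zero;
2. every network (3) with certified gain $\gamma_R$ has cost
$$J\ \ge\ \Big[1-\frac{\Lambda\,\gamma_R}{\gamma\,\mathcal P(\mathcal G,\rho)}\Big]_+^2 .$$

Consequently, certified networks match the performance of $\mathcal D(\rho,\gamma)$ in every ODC problem on $\mathcal G$ if and only if $\gamma_R\ge\gamma\,\mathcal P(\mathcal G,\rho)$.

The proof is in Appendix A. When $\gamma_R\ll\gamma\mathcal P$, no certified network does appreciably better in this test problem than applying no input.

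**Corollary 1.** The factor (7) has the following values.

1. On every connected graph, $\mathcal P(\mathcal G,1)=\sqrt N$.
2. Over boxes in $\mathbb Z^D$, for $\rho<1$, $\sup\mathcal P^2=\big(\frac{1+\rho^2}{1-\rho^2}\big)^D$.
3. Over graphs of maximum degree $d\ge3$, $\sup\mathcal P^2=\frac{1+\rho^2}{1-(d-1)\rho^2}$ if $\rho^2(d-1)<1$. Otherwise the supremum is infinite.

*Proof.* The first claim is immediate. In the second, the sum factors over coordinates. In the third, at most $d(d-1)^{k-1}$ nodes lie at distance $k\ge1$ from a given node, and balls in the regular tree attain these bounds. ∎

**Remark 1.** The upper bound needs only (5), whereas the lower bound allows every solution of (4). A less conservative treatment of the LMI can help on a particular instance, but it cannot improve the worst-case factor on any graph.

### B. A threshold for bounded local dimensions

Both the networks and the examples above have local dimensions that grow with $N$. To answer Q-2, we consider the following class, with $\rho<1$.

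**Definition 2.** An operator is *$(n,M,\rho)$-contracting* if it is generated from the zero state by
$$\xi^{[i]}_t=\phi^{[i]}\big(\xi^{[\mathcal N_i]}_{t-1},w^{[i]}_t\big),\qquad \phi^{[i]}(0,0)=0,$$
where $\xi^{[i]}$ and $w^{[i]}$ have dimension at most $n$, and $u^{[i]}$ is a subvector of $\xi^{[i]}$. In addition, any two trajectories started from arbitrary states at time $s$ must satisfy
$$|\Delta\xi_t|\le M\rho^{t-s}|\Delta\xi_s|+M\sum_{\tau=s+1}^t\rho^{t-\tau}|\Delta w_\tau|\qquad(t>s). \tag{8}$$

Condition (8) is global. It does not require stable subsystems or weak coupling.

**Theorem 2.** Let $d\ge3$ and $\rho\in(0,1)$.

**(a)** Suppose $\rho^2(d-1)<1$. Every $(n,M,\rho)$-contracting operator on a graph of maximum degree $d$ is realized exactly by a wired network of memoryless sub-operators. Its certified gain and local dimensions are bounded in terms of $n,M,\rho,d$ alone.

**(b)** Suppose $\rho^2(d-1)>1$. There are constants $n,M,C,\kappa>0$, depending only on $\rho$ and $d$, and test problems on arbitrarily large $d$-regular graphs with the following property. An $(n,M,\rho)$-contracting operator in $\mathcal D(\rho,1)$ has cost zero, while every network (3) with certified gain $\gamma_R$ has cost
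$$J\ge[1-C\gamma_RN^{-\kappa}]_+^2 .$$

**(c)** On the graphs of (b), there are also linear $(n,M,\rho)$-contracting operators in $\mathcal D(\rho,1)$ for which every exact realization satisfying (5) has $\gamma_R\ge N^\kappa/C$. This holds even if the $\gamma^{[i]}$ bound only non-incremental gains.

Appendix B proves the theorem and the following consequence.

**Corollary 2.** Fix $n,M,\rho,d$ as in Theorem 2(a), and let $\varepsilon>0$. Take a class of 1-Lipschitz neural networks that approximates all 1-Lipschitz maps uniformly on compact sets. The nonlinear elements in Theorem 2(a) can be replaced by members of a finite subclass independent of the graph, shifted to vanish at zero. The certified gain is unchanged. The error in $u^{[i]}_t$ is at most $\varepsilon$ for all $i$ and $t$, provided $\sup_{j,s}|w^{[j]}_s|\le1$.

See [11], [12] for universal classes of 1-Lipschitz networks. The certificate holds for every choice of these elements, so it is preserved during training.

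**Remark 2.** Part (a) uses only the existence of a $k$ with $M\rho^k\max_i|B_k(i)|^{1/2}\le1/2$. It therefore holds for all $\rho<1$ on families of uniformly subexponential growth, including lattices. The threshold has the same form as the Kesten–Stigum threshold for branching processes [17].

**Remark 3.** The communication delay is essential in Theorem 1. With instantaneous forwarding, one agent could collect all disturbances and run $\mathcal R$ alone.

## IV. Numerical example

The table evaluates (7) for four topologies. The entries for the string and the grid are limits as $N\to\infty$.

| Topology | $\rho=0.6$ | $\rho=0.95$ | $\rho=1$ |
|---|---|---|---|
| Ring of four vehicles | 1.36 | 1.90 | 2 |
| Long string | 1.46 | 4.42 | unbounded |
| Large square grid | 2.13 | 19.5 | unbounded |
| Ball of radius 10 in the 3-regular tree | 2.17 | 35.1 | 55.4 |

For instance, suppose a large grid must be able to reproduce every distributed controller of gain $\gamma$ and decay rate $0.95$. It then needs $\gamma_R\approx19.5\,\gamma$. The mismatch margin certified by [3, Thm. 3] is inversely proportional to the gain bound, so it shrinks by the same factor.

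## V. Conclusions

With one exchange per sample and unrestricted local dimensions, the worst-case price of composing incremental gain bounds is exactly (7). A Gershgorin test attains it. With bounded local dimensions, size-independent certification on graphs of maximum degree $d$ is always possible below $\rho^2(d-1)=1$ and can fail above it.

Three questions remain open: the critical case at fixed dimension, the best exponent $\kappa$, and the price of the full LMI when only non-incremental gains are required.

## Appendix

### A. Proof of Theorem 1

By scaling $u$, assume $\gamma=1$. Let agent 1 attain the maximum in (7). Number the agents so that $d_i=\operatorname{dist}(1,i)$ is nondecreasing in $i$.

We build a controller in which each agent responds to a signal from agent 1 at a different scale. Essentially only one scale is active at any point, so the true gain is close to one. The certificate must nevertheless account for all scales.

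**Step 1: the local functions.** Choose $\delta\in(0,1)$, an integer $Q\ge2$ and $A>0$ such that
$$L^2+A^{-2}\le\Lambda^2,\qquad L^2:=\frac1{(1-\delta)^2}\Big(1+\frac4{\delta^2(Q-1)}\Big).$$
Put $b_i=Q^i$ and $D=Q^N$. Divide $\{1,\dots,D\}$ into consecutive intervals of length $b_i$, called *$i$-blocks*. Each $(i+1)$-block is a union of $i$-blocks.

Let $\operatorname{sat}$ denote saturation to $[-1,1]$, and let $e(y)$ be the distance from $y\in\mathbb R^D$ to $\{\pm1\}^D$. For $a\in\mathbb R^D$ and $i$-blocks $B$, define
$$m_B(y,a)=\frac1{\sqrt{b_i}}\sum_{c\in B}\operatorname{sat}\Big(\frac{y_c}{1-\delta}\Big)\operatorname{sat}\Big(\frac{a_c}A\Big),\qquad r_i(y)=[2\sqrt{b_i}-e(y)]_+,$$
$$g_i(y,a)=\Big(\prod_B\operatorname{sgn}m_B\Big)\min\Big\{\min_B|m_B|,\ r_i\Big\}.$$
As a function of the $m_B$ and $r_i\ge0$, the last expression is continuous and piecewise equal to $\pm m_B$ or $\pm r_i$. It is therefore 1-Lipschitz in the maximum norm. In particular, $g_i$ is Lipschitz in $y$ and $A^{-1}$-Lipschitz in $a$. Also $g_i(0,a)=0$.

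For fixed $a$ and almost every $y$, we claim that
$$|\nabla_yg_i|^2\le(1-\delta)^{-2}\min\Big\{1,\frac{e(y)^2}{\delta^2b_i}\Big\}\,\mathbf 1\{e(y)\le2\sqrt{b_i}\}. \tag{9}$$
The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree, so it suffices to examine the pieces.

Only coordinates with $|y_c|\le1-\delta$ contribute to $\nabla_ym_B$. A block contains at most $\min\{b_i,e(y)^2/\delta^2\}$ of them, which gives the required bound on the pieces $\pm m_B$. Since $|m_B|\le\sqrt{b_i}$, the term $r_i$ can attain the minimum only if $e(y)\ge\sqrt{b_i}$, and there $|\nabla r_i|\le1$ suffices. Finally, $g_i$ vanishes where $e(y)>2\sqrt{b_i}$. This proves (9).

Now fix $a^1,\dots,a^N$ and sum (9) over $i$. Up to the factor $(1-\delta)^{-2}$, the first index with $e(y)\le2\sqrt{b_i}$ contributes at most one, and the $k$-th index after it contributes at most $4Q^{-k}/\delta^2$. Thus $y\mapsto(g_i(y,a^i))_i$ is $L$-Lipschitz. Allowing the $a^i$ to vary as well, the triangle and Cauchy–Schwarz inequalities give
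$$\sum_i|\Delta g_i|^2\le\Lambda^2\Big(|\Delta y|^2+\sum_i|\Delta a^i|^2\Big). \tag{10}$$

**Step 2: the controller and the test problem.** Let $w^{[1]}=(y,a^1)$ and $w^{[i]}=a^i$ for $i>1$. Define
$$u^{[i]}_t=\Lambda^{-1}\rho^{d_i}\,g_i(y_{t-d_i},a^i_t). \tag{11}$$
This operator is distributed, time invariant and of finite memory. By (10),
$$\|\Delta\mathbf u\|_{\rho,T}^2\le\sum_{\tau=0}^T\rho^{-2\tau}\Big(|\Delta y_\tau|^2+\sum_{i:\,\tau+d_i\le T}|\Delta a^i_{\tau+d_i}|^2\Big)\le\|\Delta\mathbf w\|_{\rho,T}^2,$$
so it belongs to $\mathcal D(\rho,1)$.

Draw $\sigma$ uniformly from $\{\pm1\}^D$. Set $y_0=\sigma$ and
$$(a^i_{d_i})_c=A\,\sigma_c\,\sigma_{\max B}\qquad\text{for $c$ in the $i$-block $B$}.$$
All other disturbance entries are zero. Note that $a^i_{d_i}$ is unchanged when the signs of a whole $i$-block are flipped.

For this disturbance, $m_B=\sqrt{b_i}\,\sigma_{\max B}$, and (11) gives
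$$u^{[i]}_{d_i}=\beta_i\pi_i(\sigma),\qquad \beta_i=\Lambda^{-1}\rho^{d_i}\sqrt{b_i},\qquad \pi_i(\sigma)=\prod_{i\text{-blocks }B}\sigma_{\max B}.$$
Take the loss
$$\ell=\sum_ip_i\big(u^{[i]}_{d_i}/\beta_i-\pi_i(\sigma)\big)^2,\qquad p_i=\rho^{2d_i}/\mathcal P^2 .$$
It is polynomial because $\sigma$ is part of $x_0$. Operator (11) has cost zero. Since $\sum_ip_i=1$, the zero input has cost one.

**Step 3: the first response of each agent.** Consider any network with certified gain $\gamma_R$. By induction on $t$, the signals $v^{[i]}_t$ and $z^{[i]}_t$ do not depend on $\sigma$ for $t<d_i$.

Let $V^i,Z^i,U^i,W^i$ be the values of $v^{[i]},z^{[i]},u^{[i]},w^{[i]}$ at time $d_i$, viewed as functions of $\sigma$. The gain bound on the horizon $d_i$ gives
$$|Z^i(\sigma)-Z^i(\sigma')|\le\gamma^{[i]}|V^i(\sigma)-V^i(\sigma')|. \tag{12}$$

Fix a nonempty $S\subseteq\{1,\dots,D\}$ and write $\hat F=\hat F(S)=\mathbb E[F(\sigma)\prod_{c\in S}\sigma_c]$. Constants have zero coefficient, so (3) gives
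$$\hat V^i=\sum_{j:\,d_j=d_i-1}M_{vz}^{ij}\hat Z^j+M_{vw}^{ii}\hat W^i,\qquad \hat U^i=M_{uz}^{ii}\hat Z^i .$$
We claim that, for every $k\le N$,
$$\sum_{i\le k}\Big(\alpha^{[i]}(\gamma^{[i]})^2|\hat V^i|^2+|\hat U^i|^2\Big)\le\sum_{i\le k}\Big(\alpha^{[i]}|\hat Z^i|^2+\gamma_R^2|\hat W^i|^2\Big). \tag{13}$$

For each $t\ge0$, apply (4) to the vectors with blocks
$$z^{[j]}=\hat Z^j\,\mathbf 1\{j\le k,\ d_j=t-1\},\qquad w^{[i]}=\hat W^i\,\mathbf 1\{i\le k,\ d_i=t\}.$$
If $i\le k$ and $d_i=t$, every $j$ with $d_j=t-1$ precedes $i$, so $v^{[i]}=\hat V^i$. If $j\le k$ and $d_j=t-1$, then $u^{[j]}=\hat U^j$. Dropping the other nonnegative terms on the left of (4) and summing over $t$ proves (13).

**Step 4: summing over scales.** Let $\sigma^B$ be $\sigma$ with the signs in $B$ flipped. Let $\omega_i(S)$ count the $i$-blocks that meet $S$ in an odd number of points. Parseval's identity gives
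$$\mathcal E_i(F):=\frac14\sum_{i\text{-blocks }B}\mathbb E|F(\sigma)-F(\sigma^B)|^2=\sum_{S\ne\emptyset}\omega_i(S)|\hat F(S)|^2 .$$
An $(i+1)$-block with odd intersection contains an $i$-block with odd intersection. Hence $\omega_1\ge\dots\ge\omega_N\ge\omega_{N+1}:=0$. This monotonicity is a form of Enflo's inequality [13].

Multiply (13) by $\omega_k(S)-\omega_{k+1}(S)$ and sum over $k$ and $S$:
$$\sum_i\Big(\alpha^{[i]}(\gamma^{[i]})^2\mathcal E_i(V^i)+\mathcal E_i(U^i)\Big)\le\sum_i\Big(\alpha^{[i]}\mathcal E_i(Z^i)+\gamma_R^2\mathcal E_i(W^i)\Big).$$
By (12), $\mathcal E_i(Z^i)\le(\gamma^{[i]})^2\mathcal E_i(V^i)$. Moreover $\mathcal E_i(a^i_{d_i})=0$ and $\mathcal E_1(\sigma)=D$. Therefore
$$\sum_i\mathcal E_i(U^i)\le\gamma_R^2D .$$

Put $c_i=\mathbb E[U^i\pi_i]/\beta_i$. The character $\pi_i$ has weight $\omega_i=D/b_i$, so $\mathcal E_i(U^i)\ge D\Lambda^{-2}\rho^{2d_i}c_i^2$. It follows that $\sum_ip_ic_i^2\le(\Lambda\gamma_R/\mathcal P)^2$. Bessel's inequality and the triangle inequality now give
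$$\sqrt J\ \ge\ \Big(\sum_ip_i(1-c_i)^2\Big)^{1/2}\ \ge\ 1-\frac{\Lambda\gamma_R}{\mathcal P}.$$

If $\gamma_R<\mathcal P$, this bound is positive for $\Lambda$ close to one. If $\gamma_R\ge\mathcal P$, Proposition 1 applies. This proves the final assertion. ∎

### B. Proof of Theorem 2 and Corollary 2

**Part (a).** We implement a finite-step argument, in the spirit of [9], through channels. Balls of radius $k$ have at most $\beta=3(d-1)^k$ nodes. Choose $k\ge1$ with $M\rho^k\sqrt\beta\le1/2$, and put $\gamma_R=2Mk\sqrt\beta$.

Iterating the dynamics $k$ times expresses $\xi^{[i]}_t$ as a function of two collections of variables. We scale them as
$$p=\Big(\frac{\xi^{[j]}_{t-k}}{\gamma_R\sqrt\beta}\Big)_{j\in B_k(i)},\qquad q=\Big(\frac{w^{[j]}_{t-\tau}}{\sqrt{k\beta}}\Big)_{\operatorname{dist}(i,j)\le\tau<k},$$
and write $\xi^{[i]}_t/\gamma_R=H^{[i]}(p,q)$. This also holds for $t<k$, since zero is an equilibrium. Applying (8) with all other variables set to zero gives
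$$|\Delta H^{[i]}|\le M\rho^k\sqrt\beta\,|\Delta p|+\frac{Mk\sqrt\beta}{\gamma_R}|\Delta q|\le\tfrac12\big(|\Delta p|+|\Delta q|\big). \tag{14}$$
Thus $\sqrt2H^{[i]}$ is 1-Lipschitz.

Every entry of $p$ and $q$ can be delivered by a channel. Besides forwarding channels in transit, agent $i$ performs three operations:

1. It creates at most $k\beta$ copies of $w^{[i]}_t/\sqrt{k\beta}$.
2. It evaluates $\sqrt2H^{[i]}$.
3. From that value, it creates at most $\beta$ copies of $H^{[i]}/\sqrt\beta$ and the output $u^{[i]}_t/\gamma_R$, which is a subvector of $H^{[i]}$.

Each operation is memoryless and 1-Lipschitz, so the network is wired. By induction on $t$, it reproduces $\xi_t$. A channel through $i$ has both endpoints in $B_k(i)$ and delay at most $k$, so the local dimensions are $O(nk^2\beta^2)$. ∎

**Corollary 2.** If all $|w^{[j]}_s|\le1$, then (14) gives
$$|\xi^{[i]}_t|\le\tfrac12\max_j|\xi^{[j]}_{t-k}|+\tfrac12\gamma_R,$$
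and hence $|\xi^{[i]}_t|\le\gamma_R$. Replace each $\sqrt2H^{[i]}$ by a 1-Lipschitz neural network, shifted to vanish at zero, so that the error in $\gamma_RH^{[i]}$ is at most $\varepsilon/2$ on $\{|p|\le1+\varepsilon/\gamma_R,\ |q|\le1\}$. By the Arzelà–Ascoli theorem, finitely many networks suffice for all admissible $H^{[i]}$.

Let $\eta_t$ be the largest state error over the agents. Inductively, (14) gives $\eta_t\le\varepsilon/2+\eta_{t-k}/2\le\varepsilon$, and the arguments stay in the stated compact set. ∎

**Part (b).** Put
$$q=d-1,\qquad L=2kq^{k/2},\qquad m=dq^{k-1},\qquad c=\frac{\rho^k}{2L}.$$
Since $cm\ge(\rho\sqrt q)^k/(4k)$, we can fix $k\ge2$ with $cm\ge2$. Let $T=\nu k$, where $\nu\ge1$ is an arbitrary integer.

*Step 1: the graph.* We use two published facts.

- For $d\ge3$ and every $g\ge3$, there is a $d$-regular graph of girth at least $g$ with $O_d(q^g)$ nodes [18].
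- The edges of every $d$-regular bipartite graph can be given signs so that the signed adjacency matrix has norm at most $2\sqrt q$ [14].

Taking a component of a bipartite double cover, we obtain a connected signed graph of girth greater than $4T$, with $N\le C_0q^{4T}$ and signed adjacency matrix satisfying $\|A\|\le2\sqrt q$. With $\kappa=1/(4k\log_2q)$,
$$(cm)^\nu\ge2^\nu\ge(N/C_0)^\kappa. \tag{15}$$

For $j\in B_T(i)$, let $s_{ij}$ be the product of the signs along the unique shortest path from $i$ to $j$. Set $s_{ij}=0$ for other $j$, and write $s_i=(s_{ij})_j$. A closed walk of length at most $4T$ traverses every edge an even number of times. Applying this to walks $i\to j\to i'\to j'\to i$ shows that
$$s_i\text{ and }s_{i'}\text{ agree on }B_T(i)\cap B_T(i')\text{ up to one overall sign.} \tag{16}$$

Let $A_l$ have entries $s_{ij}\mathbf 1\{\operatorname{dist}(i,j)=l\}$. Then $A_1=A$, $A_2=A^2-dI$, and $A_{l+1}=AA_l-qA_{l-1}$ for $2\le l<k$. In terms of the Chebyshev polynomials $U_l$ of the second kind,
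$$A_k=q^{k/2}U_k\Big(\frac A{2\sqrt q}\Big)-q^{k/2-1}U_{k-2}\Big(\frac A{2\sqrt q}\Big).$$
Since $|U_l|\le l+1$ on $[-1,1]$, we have $\|A_k\|\le L$.

Let $\lambda_i$ be row $i$ of $A_k^\nu$, which is supported in $B_T(i)$. Each of the $m^\nu$ walks contributing to this row has sign $s_{ij}$, where $j$ is its endpoint. Hence
$$\lambda_i\cdot s_i=m^\nu. \tag{17}$$

*Step 2: the controller.* Identify $\mathbb R^2$ with $\mathbb C$. For $y_j=r_je^{\mathrm i\theta_j}$, define the continuous map
$$\Phi_i(y)=R_i\,e^{\mathrm i(A_k\theta)_i},\qquad R_i=\min_{\operatorname{dist}(i,j)=k}r_j .$$
We claim that $\Phi$ is $L$-Lipschitz. In orthonormal radial and tangential coordinates, its Jacobian is almost everywhere block diagonal. The radial block has one unit entry in each row and at most $m$ in each column, so its norm is at most $\sqrt m\le L$.

The tangential block has entries $(A_k)_{ij}R_i/r_j$. On the support of $A_k$,
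$$R_i/r_j=e^{-|\log R_i-\log r_j|}=\mathbb E\,e^{\mathrm iX(\log R_i-\log r_j)},$$
where $X$ is a standard Cauchy variable. This block is thus an average of matrices $D_1A_kD_2$ with $D_1,D_2$ diagonal and unitary, so its norm is at most $L$. Integration along generic segments, which avoid the sets $\{y_j=0\}$, and continuity prove the claim.

Define
$$u_t=\tfrac12w_t+c\,\Phi(u_{t-k}). \tag{18}$$
Then
$$|\Delta u_t|\le\tfrac12|\Delta w_t|+\tfrac12\rho^k|\Delta u_{t-k}|, \tag{19}$$
so the $\rho$-gain is at most one.

To realize (18), let $y\odot y'$ have modulus $\min\{|y|,|y'|\}$ and argument $\arg y+\arg y'$. This operation is commutative and associative, and it is Lipschitz by the same calculation. Write $\langle y\rangle_{ij}$ for $y$ if edge $ij$ is positive and for $\bar y$ if it is negative. Agent $j$ keeps registers $\mu^{j\to i,l}$ for each adjacent $i$ and $0\le l<k$, with
$$\mu_t^{j\to i,0}=u_t^{[j]},\qquad \mu_t^{j\to i,l}=\bigodot_{j'\in\mathcal N_j\setminus\{i,j\}}\big\langle\mu_{t-1}^{j'\to j,l-1}\big\rangle_{j'j},$$
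$$u_t^{[i]}=\tfrac12w_t^{[i]}+c\bigodot_{j\in\mathcal N_i\setminus\{i\}}\big\langle\mu_{t-1}^{j\to i,k-1}\big\rangle_{ji}.$$
The local dimension is at most $2dk$, and the one-step map has a Lipschitz constant depending only on $d,k,\rho$.

Start from any state at time $s$. For $t\ge s+k$, equation (18) holds and the state is a Lipschitz function of $u_{t-k+1},\dots,u_t$. Using the one-step bound for the first $k$ steps and iterating (19) afterwards gives (8), with $M$ independent of $N$.

*Step 3: the lower bound.* Let $w^{[j]}_0=2e^{\mathrm i\theta_j}$ with independent uniform phases, and let $w_t=0$ for $t>0$. Then (18) gives $u^{[i]}_T=c^\nu e^{\mathrm i\lambda_i\cdot\theta}$. Take
$$\ell=\frac1N\sum_i\big|c^{-\nu}u^{[i]}_T-e^{\mathrm i\lambda_i\cdot\theta}\big|^2,$$
writing the exponentials as monomials in $x_0/2$ and its conjugate. This is a test problem in which (18) has cost zero.

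In any network (3), the signals of agent $i$ up to time $T$ depend only on the phases in $B_T(i)$. For $\lambda\in\mathbb Z^N$ supported in some $B_T(i)$, put
$$\omega(\lambda)=|1-e^{\mathrm i\delta\lambda\cdot s_i}|^2,\qquad\delta=\pi/m^\nu .$$
By (16), this weight does not depend on the choice of $i$. For any such signal $F$ of agent $i$, Parseval's identity gives
$$\mathcal E(F):=\sum_\lambda\omega(\lambda)|\hat F(\lambda)|^2=\mathbb E|F(\theta+\delta s_i)-F(\theta)|^2 .$$
The expression on the right and the incremental gain bound imply
$$\sum_{t\le T}\mathcal E(z^{[i]}_t)\le(\gamma^{[i]})^2\sum_{t\le T}\mathcal E(v^{[i]}_t). \tag{20}$$

Inequality (4) extends to complex vectors. Apply it to $(\hat z_{t-1}(\lambda),\hat w_t(\lambda))$ for $0\le t\le T$ and to $(\hat z_T(\lambda),0)$. Sum with the weights $\omega(\lambda)\ge0$ and use (20):
$$\sum_i\mathcal E(u^{[i]}_T)\le\gamma_R^2\sum_i\mathcal E(w^{[i]}_0). \tag{21}$$
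The right side is at most $4N\gamma_R^2\delta^2$. By (17), $\omega(\lambda_i)=4$, and therefore
$$\frac1N\sum_i|\hat u^{[i]}_T(\lambda_i)|^2\le\frac{\pi^2\gamma_R^2}{m^{2\nu}}.$$
As in Appendix A, it follows that $\sqrt J\ge1-\pi\gamma_R(cm)^{-\nu}$. Now (15) proves (b). ∎

**Part (c).** Use real scalar signals and replace $\Phi$ by $A_k$ in (18). The same realization works with addition in place of $\odot$ and negation in place of conjugation.

For a signal $F$ of agent $i$ up to time $T$, redefine $\mathcal E(F)$ as the mean of $|F|^2$ over the two impulses $w_0=\pm2s_i$. The non-incremental gain bound gives (20). For $j\in\mathcal N_i$ and $t\le T$, the signal $z^{[j]}_{t-1}$ depends only on the entries of $w_0$ in $B_T(i)\cap B_T(j)$. By (16), the impulses of $i$ and those of $j$ give the same mean square for each of its coordinates.

We may therefore average each inequality (6) over the impulses of the agent that owns $v_p$. Summing over $p$ and $t$, and using (20) and the first condition in (5), gives (21) again. Here $\mathcal E(w^{[i]}_0)=4$, while (17) gives $\mathcal E(u^{[i]}_T)=(cm)^{2\nu}$ for an exact realization. Thus $\gamma_R\ge(cm)^\nu/2$, and (15) completes the proof. ∎
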